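# How Deep Must a Graph Neural Network Be to Survive Attacks That Increase Homophily? A Sharp Threshold and Its Design Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural attacks on graph neural networks (GNNs) are commonly thought to work by lowering homophily. Zhu et al. (KDD 2022) proved this principle for a single edit against a linear GNN. We determine when a GNN can obey it against many edits.

In every sparse contextual block model with finite, noisy features, inserting $(CL)^L|\mathcal E|$ edges, all within classes, removes essentially all the advantage of every $L$-hop classifier over a graph-agnostic MLP. We complement this with a dichotomy. If an explicit linear system is feasible, a fixed budget defeats every depth. Otherwise, the depth needed to beat the MLP in squared loss against $B|\mathcal E|$ homophily-increasing edits is $(1+o(1))\log B/\log\log B$.

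For symmetric classes, the two cases are separated by a closed-form homophily ratio. Above it, and at large degree, GNNs of depth $O(\log B/\log\log B)$ that separate ego- and neighbor-embeddings stay almost perfectly accurate. Without this separation, a fixed budget forces chance accuracy at every depth.

## 1 Introduction

Small changes to a graph can change the predictions of a GNN [3]. The changes found by standard attacks tend to join dissimilar nodes, and several defenses therefore prune such edges [4, 5].

Zhu et al. [1] gave this observation a formal basis. For a two-layer linear GNN on a stylized homophilous graph, they showed that one edit involving a correctly classified node can hurt only if it lowers homophily. They inferred that a design for heterophilous data, separate aggregation of ego- and neighbor-embeddings, should improve robustness. Their experiments supported this, although on some attacked datasets an MLP beat every GNN.

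A defender needs more than the one-edit statement. The attacker makes many edits and may use misclassified nodes, while the defender may choose any architecture. We therefore ask: *is there a GNN that keeps its advantage over the MLP whenever every edit increases homophily?* Our contributions are:

- **Impossibility at fixed depth.** For each depth, one attack that only inserts within-class edges defeats all GNNs of that depth, even after retraining. A version of this holds on arbitrary bounded-degree graphs (§3.1).
- **A sharp threshold.** We characterize the models in which depth can overcome such attacks, and find the required depth including its leading constant (§3.2).
- **Necessity and sufficiency of the design.** With enough depth, separate aggregators make the principle of [1] true for multi-edit attacks. Without separate aggregators, no depth does (§3.3).

## 2 Notation and Preliminaries

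**Data.** Let $\mathcal Y$ be a set of $q\ge2$ labels and $\mathcal X$ a finite set of features. A *model* consists of a positive probability vector $\pi$ on $\mathcal Y$, a positive row-stochastic $\mathcal Y\times\mathcal X$ matrix $F$, and a nonzero symmetric $\mathcal Y\times\mathcal Y$ matrix $H\ge0$.

Each of $n$ nodes independently draws $(y_v,x_v)$ from $\pi(y)F(y,x)$. Each pair $uv$ then belongs to the edge set $\mathcal E$ independently with probability $H(y_u,y_v)/n$. We write $d$ for the limiting average degree and $\pi_x$ for the posterior of the label given feature $x$. "With high probability" (whp) refers to $n\to\infty$ with everything else fixed.

In the *uniform model*, $\mathcal X=\mathcal Y=\mathbb Z_q$ and $\pi$ is uniform. For a parameter $0<p<1$, the feature takes each wrong value with probability $r=(1-p)/q$ and equals the label with probability $s=p+r$. The matrix $H$ equals $qd_{\rm in}$ on the diagonal and $qd_{\rm out}$ elsewhere, where
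$$d_{\rm in}=dh,\qquad d_{\rm out}=d(1-h)/(q-1).$$
Thus $h$ is the homophily ratio. The features and neighborhood proportions in the setup of [1] are the expectations of ours.

**Definition 1 (Homophilous attack).** An edge is *homophilous* if its endpoints have the same label, and *heterophilous* otherwise. A *homophilous edit* inserts a homophilous edge or deletes a heterophilous one. A *homophilous attack with budget $B$* makes at most $B|\mathcal E|$ such edits and no others. The attacker knows the graph, features, labels and classifier.

**Classifiers.** A classifier outputs a distribution $\mathbf z_v$ on $\mathcal Y$ at each node. It is *$L$-local* if $\mathbf z_v$ is a function of the radius-$L$ ball around $v$ with its features, up to isomorphism. An $L$-layer GNN starts from $\mathbf z_v^{(0)}=x_v$ and outputs $\mathbf z_v^{(L)}$. We distinguish two kinds of layers:
$$\text{separated:}\quad \mathbf z_v^{(k)}=\mathrm{ENC}_k\big(\mathbf z_v^{(k-1)},\{\!\{\mathbf z_u^{(k-1)}:u\in N(v)\}\!\}\big),$$
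$$\text{mixed:}\quad \mathbf z_v^{(k)}=\mathrm{ENC}_k\big(\{\!\{\mathbf z_u^{(k-1)}:u\in N(v)\cup\{v\}\}\!\}\big).$$
Double braces denote multisets, and the maps $\mathrm{ENC}_k$ are arbitrary.

Define *colors* by $c_0(v)=x_v$ and $c_k(v)=(c_{k-1}(v),\{\!\{c_{k-1}(u):u\in N(v)\}\!\})$. Separated $L$-layer GNNs compute exactly the functions of $c_L$ (compare [19]).

**Performance.** The *loss* is $\mathcal L=\frac1n\sum_v\|\mathbf z_v-\mathbf e_{y_v}\|^2$, where $\mathbf e_y$ is one-hot. *Accuracy* refers to the most likely predicted label. Let $\mathcal L_{\rm MLP}$ and $\mathrm{acc}_{\rm MLP}$ be the best expected values attainable from $x_v$ alone.

**Definition 2 (Robust gain).**
$$\Gamma_n(L,B)=\mathcal L_{\rm MLP}-\min_{\rm GNN}\ \mathbb E\max_{\rm attack}\ \mathcal L,$$
where the minimum is over separated $L$-layer GNNs and the maximum is over homophilous attacks with budget $B$.

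## 3 Relation between Homophilous Attacks & Model Depth

All proofs are in Appendix A.

### 3.1 Can Attacks That Increase Homophily Be Effective?

**Random graphs: one attack defeats all architectures of a given depth.**

**Theorem 1.** *Fix a model and $\varepsilon>0$.*

1. *There is a constant $C$ such that, for every $L\ge1$, some randomized attack inserts at most $(CL)^L|\mathcal E|$ homophilous edges, deletes nothing, and whp leaves all $L$-local classifiers simultaneously with*
$$\mathcal L\ge\mathcal L_{\rm MLP}-\varepsilon,\qquad \mathrm{acc}\le\mathrm{acc}_{\rm MLP}+\varepsilon.$$
2. *In the uniform model, fix any $h'\in[0,1]\setminus\{1/q\}$. The same conclusion holds, with $C$ depending on $h'$, for an insertion attack in which a fraction $h'+o(1)$ of the new edges is homophilous.*

Because the bound is simultaneous, it covers classifiers fitted to the attacked graph, and hence both poison and evasion attacks. By part 2, an effective attack can raise the homophily ratio, lower it, or leave it asymptotically unchanged.

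**Intuition.** The attacker gives each node a secret word $(t_0,\dots,t_L,t_{L+1})$ that begins with its feature and ends with its label. The new edges ensure that $\ell$ rounds of message passing reveal nothing beyond $t_0,\dots,t_\ell$. Among $t_0,\dots,t_L$, consecutive letters differ with probability $O(\varepsilon/L)$, so $t_L$ is hardly more informative than the feature. Each letter multiplies the degree by $O(L/\varepsilon)$.

**Arbitrary graphs: randomness of the data is not needed.**

**Theorem 2.** *Fix $\mathcal X,\mathcal Y$ and $\beta,\varepsilon>0$. There is a constant $C$ with the following property for all $L,\Delta\ge1$ and all sufficiently large $n$. Take any $n$-node graph of maximum degree at most $\Delta$ in which each label–feature pair occurs at least $\beta n$ times. Some homophilous attack produces a graph with homophily ratio $1$ and maximum degree at most $\Delta(CL)^{2L}$, on which no $L$-layer GNN exceeds the accuracy of the best feature-only rule by more than $\varepsilon$.*

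### 3.2 How Much Depth Does a Defense Need?

For features $x,x'$, let
$$P_{xx'}(y,y')=\pi(y)F(y,x)\,H(y,y')\,\pi(y')F(y',x').$$
This is the limiting number, per node, of directed clean edges with these features and labels.

**Definition 3 (Maskable model).** A model is *maskable* if for all $x,x'$ there is a matrix $Q_{xx'}\ge0$ such that:

- $Q_{xx'}\ge P_{xx'}$ on the diagonal and $Q_{xx'}\le P_{xx'}$ off it;
- its row sums are proportional to $\pi_x$ and its column sums are proportional to $\pi_{x'}$.

This is a finite linear feasibility problem. Its answer does not change when the degree is rescaled.

**Theorem 3.** *Every model falls into one of two cases.*

1. ***(Maskable.)** One homophilous attack with a fixed budget has the following effect. For every $L$ and $\varepsilon>0$, whp all $L$-local classifiers have $\mathcal L\ge\mathcal L_{\rm MLP}-\varepsilon$ and $\mathrm{acc}\le\mathrm{acc}_{\rm MLP}+\varepsilon$.*
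2. ***(Not maskable.)** There are $\gamma>0$ and $n_0$ such that $\Gamma_n(L,B)\ge\gamma$ whenever $n\ge n_0$ and $1\le B\le(\gamma L)^L$.*

*The uniform model is maskable if and only if*
$$h\le h^*=\frac{q-1+p}{q-1+p+pq(q-1)}.$$

Both $(CL)^L$ and $(\gamma L)^L$ equal $\exp((1+o(1))L\log L)$. Theorems 1 and 3 therefore give our main result.

**Corollary (Sharp depth threshold).** *In a model that is not maskable, fix $\eta>0$ and let $B\to\infty$.*

- *If $L\le(1-\eta)\dfrac{\log B}{\log\log B}$, then $\limsup_n\Gamma_n(L,B)\to0$.*
- *If $L\ge(1+\eta)\dfrac{\log B}{\log\log B}$, then eventually $\liminf_n\Gamma_n(L,B)\ge\gamma$.*

As $p\to1$, the threshold $h^*$ tends to $1/q$, the value that appears in [1]. As $p\to0$ it tends to $1$, so with weak features even strongly homophilous graphs are maskable. Masking can also be cheap. For two classes and $1/2\le h\le h^*$, editing fewer than 9% of the edges suffices (§A.4). For comparison, the untargeted experiments in [1] allow 20%.

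### 3.3 Restoring Robustness with Depth and Separate Aggregators

**With separate aggregators, harmful attacks must use heterophily.** Above $h^*$, a constant multiple of the threshold depth recovers almost all labels.

**Theorem 4.** *In the uniform model, fix $q$, $p$, $h>h^*$ and $\varepsilon>0$. There are constants $C,d_0,\eta>0$ such that the following holds for all $d\ge d_0$, $B\ge3$ and $n\ge qd$. Some separated GNN with at most $C\log B/\log\log B$ layers has expected worst-case loss at most $\varepsilon$ against attacks that make up to $B|\mathcal E|$ homophilous edits and up to $\eta|\mathcal E|$ other edits. Its expected worst-case accuracy is at least $1-2\varepsilon$.*

To damage this GNN within the budget, an attacker must make a number of heterophily-increasing edits proportional to $|\mathcal E|$. The condition on $h$ is optimal by Theorem 3, and the order of the depth is optimal by Theorem 1.

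**Without separate aggregators, depth does not help.**

**Theorem 5.** *In the uniform model with any $h$, there is a randomized homophilous attack whose budget depends only on $q$ and $d$, with the following effect. For every fixed $L\ge1$, each mixed $L$-layer GNN chosen before the data are drawn has expected accuracy $1/q+o(1)$.*

So for $h>h^*$ and large $d$, the design advocated in [1] makes the difference between chance and near-perfect accuracy at the same budget. Mixed layers include the row-normalized convolution analyzed in [1]. They exclude attention and symmetric degree normalization, which Theorem 1 covers.

## 4 Related Work

**Attacks and homophily.** The closest work is [1], which builds on the designs of [2]. Our results do not contradict its one-edit theorems. They determine when the conclusion extends to many edits. Chen et al. [6] construct node injections that preserve a feature-based homophily score. Mujkanovic et al. [7] break individual defenses with adaptive attacks, and Gosch et al. [8] use contextual block models to study which perturbations preserve semantics. On clean sparse models, see [13] for the optimality of local algorithms and [14] for the value of depth.

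**Semirandom models.** A homophilous attacker is the monotone adversary of Feige and Kilian [9]. Moitra, Perry and Wein [10] showed that it can make recovery impossible near the detection threshold. At high signal-to-noise ratio, global algorithms tolerate it [10, 11]. Hopkins et al. [12] attain optimal accuracy under a small fraction of arbitrary edits. The obstruction in Theorem 1 is locality, and it is present at every signal-to-noise ratio. We know of no earlier depth–budget tradeoff for this adversary.

**Distributed computing.** Kuhn, Moscibroda and Wattenhofer [15] proved an $\Omega(\log\Delta/\log\log\Delta)$ round bound for covering problems; see also [16]. We borrow their idea of hiding an imbalance behind a hierarchy of rare node classes and growing degrees. Their graphs are built from scratch. Ours must contain a given graph whose edges also touch the rare classes, which requires a different construction. Our rule for matching edge demands resembles the colored configuration model of [18].

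Bar-Yehuda et al. [17] match the order of the bound in [15] for vertex cover. Our defense instead uses a martingale inequality for color refinement (Lemma 2), which also yields the leading constant.

## 5 Conclusion

Whether harmful attacks must reduce homophily depends on the defender. The principle fails for every GNN of fixed depth once the budget is large enough, and it fails at all depths in maskable models. In all other models, separated GNNs regain an advantage over the MLP at depth $(1+o(1))\log B/\log\log B$.

The results have limits. The budgets in Theorems 1 and 2 are large. The robust GNNs come from a minimax argument, with no bound on width or training time. The leading constant is proved for gain in squared loss, while near-perfect accuracy is obtained up to a constant factor in depth. Finally, the lower bounds assume that no input feature reveals a label with certainty, so training labels may be used for fitting but not as inputs.

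## A Proofs and Discussions of Theorems

Each randomized attack below respects its budget whp, and does nothing otherwise. We use the minimax theorem for continuous convex–concave functions on compact convex sets, and the following standard result [20, Ch. 3].

**Fact (Local limit).** Let nodes have independent types with law $\mu$ on a finite set. Let edges appear independently with probabilities $(W(t,t')+o(1))/n$, where $W$ is symmetric. Then the empirical law of typed radius-$L$ balls converges in probability to the law of the following tree, cut at depth $L$. The root has type $\mu$, and a type-$t$ node has independent $\mathrm{Poisson}(W(t,t')\mu(t'))$ numbers of children of each type $t'$.

The set of balls is countable, so this convergence holds in total variation. It therefore controls all $L$-local classifiers at once.

### A.1 Proof of Theorem 1

We define the words, build the attack, and then compute what a ball reveals.

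**Reduction to full rank.** Append to each feature a private symbol that copies the label with probability $\varepsilon/8$ and is otherwise uniform on $\mathcal Y$. The new feature matrix is positive and has full row rank. Both MLP benchmarks change by at most $\varepsilon/4$, and every old classifier remains a valid classifier. So we may assume that $F$ has a right inverse $F^+$, and prove the theorem with $\varepsilon/2$.

**Words.** Let $m=|\mathcal X|$. Fix an integer $K_0\ge\max(2/\min F,\,8m/\varepsilon)$, and put
$$K=K_0L,\qquad A=(1-m/K)I+\mathbf 1\mathbf 1^\top/K,\qquad \alpha=FA^{-L}.$$
The matrix $A$ is symmetric and stochastic, with entries at least $1/K$. With $\theta=(1-m/K)^L\ge1-mL/K$, we have
$$\alpha(y,x)=\frac{F(y,x)-(1-\theta)/m}{\theta}\ge\min F-\frac LK\ge\frac1K,$$
and the rows of $\alpha$ sum to one.

Write $A_k=A$ for $k\le L$ and $A_{L+1}=\alpha$. Give words $t\in\mathcal X^{L+1}\times\mathcal Y$ the Markov law
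$$\mu(t)=\pi(t_{L+1})\prod_{k=1}^{L+1}A_k(t_k,t_{k-1}).$$
Then $(t_{L+1},t_0)$ has the law of $(y_v,x_v)$, and $\Pr(t_0\ne t_L)\le m/K_0$. For $k\le L$, put $\nu(t_{\le k})=\prod_{i=1}^kA(t_i,t_{i-1})$.

**Demands.** Define $m\times m$ matrices
$$U_{L+1}^y(i,j)=\alpha(y,i)\sum_{y'}H(y,y')\pi(y')\alpha(y',j),$$
$$U_k^b=\sum_y(A^kF^+)(b,y)\,A^{L+1-k}U_{L+1}^yA^{L+1-k}\qquad(1\le k\le L).$$
Their entries are bounded in absolute value by $c=\|F^+\|_\infty\max|H|$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Since $\alpha A^LF^+=I$,
$$\sum_bA_{k+1}(a,b)\,U_k^b=AU_{k+1}^aA\qquad(1\le k\le L).\tag{1}$$

Let $\sigma_k=c(2K)^{L+2-k}$ for $k\le L$, and let $\sigma_{L+1}=0$. Set
$$D_k(i,b;j)=\sigma_kA_k(b,j)+\frac{U_k^b(i,j)}{A_k(b,i)}\qquad(k\le L+1),$$
$$R_k(i,b,a;j)=D_k(i,b;j)-\sum_{j'}D_{k+1}(b,a;j')A(j',j)\qquad(k\le L).\tag{2}$$
Then $R_k\ge\sigma_k/K-\sigma_{k+1}-2cK>0$. Next define
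$$M_k^a(i,j)=\sum_bA_{k+1}(a,b)A(b,i)R_k(i,b,a;j)>0.$$
By (1), the terms containing $U$ cancel, leaving
$$M_k^a(i,j)=\sigma_k\sum_bA_{k+1}(a,b)A(b,i)A(b,j)-\sigma_{k+1}(A_{k+1}A)(a,i)\,(A_{k+1}A)(a,j).$$
Hence $M_k^a$ is symmetric.

**The attack.** For $k\le L$, abbreviate $(i,b,a)=(t_{k-1},t_k,t_{k+1})$ and $(j,b')=(t'_{k-1},t'_k)$. Define
$$W_k(t,t')=\frac{\mathbb 1[t_{>k}=t'_{>k}]}{\mu(t_{>k})}\cdot\frac{R_k(i,b,a;j)\,R_k(j,b',a;i)}{M_k^a(i,j)}.$$
This kernel is symmetric and nonnegative. It vanishes unless the two labels agree.

The attacker draws each node's word independently from $\mu$ conditioned on its feature and label. It then inserts each absent edge independently with probability $\sum_{k\le L}W_k(t,t')/n$. The Fact applies to the resulting graph with $W=\sum_{k=1}^{L+1}W_k$, where $W_{L+1}(t,t')=H(t_{L+1},t'_{L+1})$.

**What a ball reveals.** Let $N_\ell(t,\cdot)$ be the marginal on $t'_{<\ell}$ of the measure $W(t,t')\mu(t')$. We claim that
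$$N_\ell(t,\cdot)\text{ depends on }t\text{ only through }t_{\le\ell}\qquad(1\le\ell\le L).\tag{3}$$

For $k\le L$, with the abbreviations above,
$$W_k(t,t')\mu(t')=\mathbb 1[t'_{>k}=t_{>k}]\,A_{k+1}(a,b')\,\nu(t'_{\le k})\,\frac{R_k(i,b,a;j)R_k(j,b',a;i)}{M_k^a(i,j)}.\tag{4}$$
If $k<\ell$, the marginal of (4) on $t'_{<\ell}$ involves only $t_{\le\ell}$.

For the remaining terms, sum (4) over $t'_{\ge k}$. By the symmetry of $M_k^a$, the result is $R_k(i,b,a;j)\nu(t'_{<k})$. The marginal of $W_{L+1}(t,t')\mu(t')$ on $t'_{\le L}$ is $D_{L+1}(t_L,t_{L+1};t'_L)\nu(t'_{\le L})$. Downward induction using (2) now shows that the terms $k\ge\ell$ together contribute
$$D_\ell(t_{\ell-1},t_\ell;t'_{\ell-1})\,\nu(t'_{<\ell})\tag{5}$$
to $N_\ell$. This proves (3).

Keep only the features in the limiting tree. We show by induction that the law of its first $\ell$ generations depends on the root's word only through $t_{\le\ell}$. This is clear for $\ell=0$. For the inductive step, each child's subtree has a law determined by its prefix $t'_{<\ell}$, and these prefixes form a Poisson process with intensity $N_\ell(t,\cdot)$, so (3) applies.

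By the Markov property, the depth-$L$ tree is therefore conditionally independent of the root's label given $t_L$. No classifier on this tree beats the best function of $t_L$. Applying that function to $t_0$ instead changes its loss and accuracy by at most $2m/K_0\le\varepsilon/4$. The Fact gives the two inequalities in part 1.

**Budget.** By (5) with $\ell=1$, every type has limiting expected degree at most $\sigma_1+mcK\le2c(2K)^{L+1}$. The number of new edges is concentrated, and $|\mathcal E|\ge dn/4$ whp. So whp at most $(CL)^L|\mathcal E|$ edges are inserted.

**Part 2.** Here $F$ is invertible, so we skip the reduction. Let $\Theta$ have diagonal entries $h'$ and off-diagonal entries $(1-h')/(q-1)$. It is invertible because $h'\ne1/q$.

Build the kernels with $H\Theta^{-1}$ in place of $H$. Their construction and the proof of (3) did not use $H\ge0$. The kernels and $\mu$ are invariant under adding the same $g\in\mathbb Z_q$ to all letters. Replace each $W_k$ by
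$$\sum_g\Theta(0,g)\,W_k(t,t'+g).$$
This preserves symmetry, expected degrees and (3). The last kernel becomes $H\Theta^{-1}\Theta=H$, so it again describes the clean graph. The other kernels are nonnegative, and a fraction $h'$ of their mass is homophilous. ∎

### A.2 Proofs of Theorems 2 and 5

**Lemma 1 (Completion).** *Partition the nodes of a graph into $g$ groups. Give each node $v$ an integer target $N(v,b)$ that is at least its current number of neighbors in group $b$. Suppose that, for all $v,b,b'$,*
$$\sum_bN(v,b)\le\Delta',\qquad\Big|\sum_{v\in b}N(v,b')-\sum_{v\in b'}N(v,b)\Big|\le\kappa.$$
*Then one can insert edges, exceeding no target, so that all but $g^2(\Delta'+1+\kappa)$ nodes meet all their targets.*

*Proof.* While possible, join two distinct nonadjacent nodes that each lack a neighbor in the other's group. At the end, consider the nodes of $b$ that lack a neighbor in $b'$, and the nodes of $b'$ that lack one in $b$. If both sets are nonempty, they are completely joined, so each has size at most $\Delta'+1$. If one is empty, the other has size at most $\kappa$. ∎

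**Proof of Theorem 2.** Use the words and kernels of §A.1 with the empirical $\pi$ and $F$, with $H=0$, and with all $U_k=0$. No rank assumption is needed, and $c>0$ is now a free parameter. Since $F\ge\beta$, we may choose $K_0$ depending only on $m,\beta,\varepsilon$.

For $k<L$ we have $R_k=\sigma_k[A(b,j)-A^2(a,j)/(2K)]$. Hence $2K^3R_k/\sigma_k$ is an integer. The numbers $2K^5M_k^a(i,j)/\sigma_k$ are $m^3$ positive integers, each at most $2K^5$ and independent of $k$. Let $c$ be their product times $\Delta K^L$. By (4) and (5), every entry of $N_L$ is then an integer that is at least $\Delta$. Each row of $N_L$ sums to $\sigma_1\le\Delta(CL)^{2L}$.

Assign words consistently with features and labels, so that each word $t$ is used $n\mu(t)+O(1)$ times. Delete all heterophilous edges. Within each class, apply Lemma 1 with groups given by the prefix $t_{<L}$ and with targets $N_L$. The kernel $W$ is symmetric and supported on equal labels, so $\kappa=O(1)$ as $n\to\infty$.

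All but $O(1)$ nodes are then at distance more than $L$ from every node that misses a target. By (3) and induction, the color $c_L$ of such a node is a function of $t_{\le L}$. The accuracy bound follows as in §A.1. ∎

**Proof of Theorem 5.** The attacker privately adds a uniform $g\in\mathbb Z_q$ to all labels and features, and applies the following deterministic procedure to the shifted data.

Group the nodes by label and feature. Whp each group has $\Omega(n)$ nodes, all degrees are at most $\log n$, and $dn/4\le|\mathcal E|\le dn$. Delete the heterophilous edges. Choose integers $k_v\ge\deg(v)+1$ whose sum over each group is $2|\mathcal E|+n$. Spreading the excess evenly gives $k_v=O(\log n)$.

Within each class, apply Lemma 1 with target $k_v-\mathbb 1[x_v=j]$ toward feature $j$. These targets have $\kappa=0$. The attack makes at most $|\mathcal E|+q^3(2|\mathcal E|+n)/2$ edits, which gives the claimed budget.

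For all but $O(\log n)$ nodes, the closed neighborhood now contains every feature equally often. At such a node, the first mixed layer outputs a function of the degree alone. Hence, at all but $(\log n)^{O(L)}$ nodes, the prediction agrees with a function of the attacked graph with its features erased.

The model is shift-invariant, so the shifted data are independent of $g$. Each true label is therefore uniform and independent of the featureless attacked graph. Any function of that graph predicts it with probability $1/q$. ∎

### A.3 A Martingale Inequality for Color Refinement

**Reduction to a known attack.** For fixed $n$ there are finitely many colors. Separated $L$-layer GNNs thus form a compact convex set of maps from colors to distributions. Randomized attacks also form a compact convex set. The expected loss is convex in the GNN and linear in the attack. By the minimax theorem, it suffices to find a good function of $c_L$ for each fixed randomized attack.

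Fix such an attack, and compute colors in the attacked graph. Write
$$\langle\varphi\rangle_V=\frac1n\mathbb E\sum_v\varphi(v),\qquad\langle\psi\rangle_E=\frac1n\mathbb E\sum_{(u,v)}\psi(u,v),$$
where the second sum is over ordered adjacent pairs of the attacked graph. *Mass* refers to these two measures, and $\mathbb E_V,\mathbb E_E$ are the corresponding conditional expectations.

If $\psi$ is a function of $(c_k(u),c_{k-1}(v))$, then $\sum_{v\in N(u)}\psi(u,v)$ is a function of $c_k(u)$. So for every node quantity $\varphi$,
$$\langle\varphi(u)\,\psi\rangle_E=\big\langle\mathbb E_V[\varphi\mid c_k](u)\,\psi\big\rangle_E.\tag{6}$$

Give each node a *mark* $w_v$ in a Euclidean unit ball. Marks may depend on the entire clean and attacked data. Define
$$\mathbf m_k=\mathbb E_V[w\mid c_k],\qquad\rho_k(u,v)=\mathbb E_E[w_u\mid c_k(u),c_k(v)],$$
$$J_k=\|\mathbf m_{k+1}-\mathbf m_k\|^2,\qquad\delta_k=\mathbb E_V[J_k\mid c_k],\qquad S=\sum_{k=1}^T\delta_k.$$
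Since $(\mathbf m_k)$ is a martingale,
$$\langle S\rangle_V\le\langle\|\mathbf m_{T+1}-\mathbf m_0\|^2\rangle_V\le1.$$
Call the edge $(u,v)$ *$\tau$-biased in round $k$* if
$$\|\rho_k(u,v)-\mathbf m_k(u)\|>\tau\quad\text{or}\quad\|\rho_k(v,u)-\mathbf m_k(v)\|>\tau.$$

**Lemma 2.** *Let $j\ge1$. The edges that have $S(u),S(v)\le\Lambda$ and are $\tau$-biased in at least $j$ of the rounds $1,\dots,T$ have mass at most*
$$3^T\Big(\frac{2\Lambda}{\tau^2j}\Big)^j\langle1\rangle_E.$$

*Proof.* By (6) at level $k+1$,
$$\rho_k(u,v)=\mathbb E_E[\mathbf m_{k+1}(u)\mid c_k(u),c_k(v)].$$
By Jensen's inequality and the symmetry of the edge measure, an edge biased in round $k$ satisfies
$$\mathbb E_E[J_k(u)+J_k(v)\mid c_k(u),c_k(v)]>\tau^2.$$
In particular $\delta_k(u)+\delta_k(v)>0$ on such an edge. Put $Z_k=\tau^2/(\delta_k(u)+\delta_k(v))$ on edges biased in round $k$, and $Z_k=0$ elsewhere. This is a function of $(c_k(u),c_k(v))$.

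Let $\psi\ge0$ be a function of $(c_{k-1}(u),c_{k-1}(v))$. With the convention $0/0=0$,
$$\langle\psi Z_k\rangle_E\le\Big\langle\psi\,\frac{J_k(u)+J_k(v)}{\delta_k(u)+\delta_k(v)}\Big\rangle_E\le\Big\langle\psi\frac{J_k(u)}{\delta_k(u)}\Big\rangle_E+\Big\langle\psi\frac{J_k(v)}{\delta_k(v)}\Big\rangle_E\le2\langle\psi\rangle_E.$$
The last step applies (6) once at each endpoint. Taking $\psi=\prod_{i<k}(1+Z_i)$ and iterating gives
$$\Big\langle\prod_{k=1}^T(1+Z_k)\Big\rangle_E\le3^T\langle1\rangle_E.$$
On each edge in the statement, choose $j$ biased rounds. Their denominators sum to at most $2\Lambda$. By the AM–GM inequality, the product is at least $(\tau^2j/2\Lambda)^j$. Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3

**Maskable models.** By symmetrizing, we may assume $Q_{x'x}=Q_{xx'}^\top$. On types $(y,x)$, use the kernel
$$\frac{Q_{xx'}(y,y')}{\pi(y)F(y,x)\,\pi(y')F(y',x')}.$$
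It is at least $H$ on equal labels and at most $H$ on unequal labels. Independent homophilous edits therefore realize it with a fixed budget.

By the row-sum condition, the expected number of feature-$x'$ children of a type-$(y,x)$ node does not depend on $y$. By induction on depth, the law of the observed tree depends only on the root's feature. The Fact completes this case.

**Other models: a robust form of infeasibility.** Fix $x,x'$ for which no matrix $Q_{xx'}$ exists, and write $P=P_{xx'}$. Then $\pi_x\ne\pi_{x'}$, since otherwise a large multiple of $\mathrm{diag}(\pi_x)$ would work.

Let $|Q|$ denote the sum of the entries of $Q$. We claim that, for some $\tau\in(0,1)$, no $Q\ge0$ satisfies
$$\begin{gathered}Q(y,y)\ge P(y,y)-\tau,\qquad Q(y,y')\le P(y,y')\quad(y\ne y'),\\ \|Q\mathbf 1-|Q|\pi_x\|\le2\tau|Q|,\qquad\|Q^\top\mathbf 1-|Q|\pi_{x'}\|\le2\tau|Q|.\end{gathered}\tag{7}$$
The diagonal cancels in $Q\mathbf 1-Q^\top\mathbf 1$, so any solution has
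$$|Q|\,(\|\pi_x-\pi_{x'}\|-4\tau)\le2|P|.$$
Solutions with $\tau\to0$ would thus be bounded, and a limit point would satisfy Definition 3. This proves the claim.

**A small gain would give a solution.** Fix a randomized attack with $1\le B\le(\gamma L)^L$, where $\gamma\le\tau^2/24$ will be chosen below. This forces $L\ge2$. Use the marks $w_v=\mathbf e_{y_v}$, and let $T=L-1$.

Here $\mathbf m_0(v)=\pi_{x_v}$. The classifier $\mathbf m_L$ has expected loss $\mathcal L_{\rm MLP}-G$, where $G=\langle\|\mathbf m_L-\mathbf m_0\|^2\rangle_V$. Suppose that $G<\gamma$.

Call an attacked edge $(u,v)$ with features $(x,x')$ *settled* if, for some $1\le k\le T$,
$$\|\rho_k(u,v)-\pi_x\|\le2\tau\quad\text{and}\quad\|\rho_k(v,u)-\pi_{x'}\|\le2\tau.$$
Let $Q(y,y')$ be the mass of settled edges with labels $(y,y')$.

The event that $k$ is the first such round is determined by $(c_k(u),c_k(v))$. Conditioning on these colors and summing over $k$ gives the two norm bounds in (7). The off-diagonal bound holds because no heterophilous edge is inserted.

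For the diagonal bound, note that every clean homophilous edge survives the attack. Call a node *good* if $S\le1$ and $\max_{k\le L}\|\mathbf m_k-\mathbf m_0\|\le\tau$. An unsettled edge with features $(x,x')$ must have a bad endpoint or be biased in all $T$ rounds. We bound both cases.

1. By the inequalities of Markov and Doob, bad nodes have mass at most $2\gamma/\tau^2$. Clean degrees have bounded second moment. By Cauchy–Schwarz, clean edges with a bad endpoint have mass $O(\sqrt\gamma/\tau)$.
2. We have $\langle1\rangle_E\le(1+B)d\le2d(\gamma L)^L$. By Lemma 2, edges with good endpoints that are biased in all rounds have mass at most
$$\Big(\frac6{\tau^2T}\Big)^T2d(\gamma L)^L\le2d\gamma L\Big(\frac{12\gamma}{\tau^2}\Big)^{L-1}\le2d\gamma.$$

Hence
$$Q(y,y)\ge(1-1/n)P(y,y)-O(\sqrt\gamma/\tau)-2d\gamma.$$
For small $\gamma$ and large $n$, both depending only on the model, $Q$ solves (7). This contradiction shows that $G\ge\gamma$. The minimax reduction gives $\Gamma_n(L,B)\ge\gamma$.

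**The uniform model.** Pairs of equal features always admit a matrix, so fix $i\ne j$. Write $Q_{ij}(y,y')=\pi_i(y)\pi_j(y')V(y,y')/q$. Definition 3 requires $V\ge d_{\rm in}$ on the diagonal and $0\le V\le d_{\rm out}$ elsewhere. It also requires all $\pi_j$-averages of rows and all $\pi_i$-averages of columns to have one common value $\kappa$.

Column $i$ gives $\kappa\ge sV(i,i)$, and row $i$ gives $\kappa\le rV(i,i)+(1-r)d_{\rm out}$. So it is necessary that
$$pd_{\rm in}\le(1-r)d_{\rm out},\tag{8}$$
which is equivalent to $h\le h^*$.

Conversely, assume (8) and put $\omega=pd_{\rm in}/(1-r)\le d_{\rm out}$. Define $V$ as follows:

- $V(i,i)=V(j,j)=d_{\rm in}$;
- $V(k,k)=s(d_{\rm in}-\omega)/r$ for $k\notin\{i,j\}$, which is at least $d_{\rm in}$ because $s\le1-r$;
- off-diagonal entries equal $\omega$ in row $i$ and in column $j$, and $0$ elsewhere.

All the required averages equal $sd_{\rm in}$. ∎

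**The cost of masking for two classes.** Let $q=2$ and $1/2\le h\le h^*$. Change only the entry of $V$ at which both features are wrong. Raise it by $p(d_{\rm in}-d_{\rm out})/r$ when the two features agree, and lower it by the same amount when they differ. The lowered entry is nonnegative by (8), and the row and column averages become equal. The limiting fraction of edges edited is
$$p(1-p)(2h-1)\le\frac{p(1-p)^2}{1+3p}<0.09.$$

### A.5 Proof of Theorem 4

Fix a small $\tau>0$, let $\eta=\tau$, and fix a randomized attack. Then $\langle1\rangle_E\le(B+2)d$. For features $i\ne j$ and node values $\xi$, put
$$\mathrm{cut}(\xi)=\big\langle(\xi_u-\xi_v)_+\,\mathbb 1[x_u=i,\ x_v=j]\big\rangle_E.$$

**Lemma 3.** *There is $T=O_\tau(\log B/\log\log B)$ with the following property. For any marks $w_v\in[0,1]$, some function $\xi$ of $c_{T+1}$ with values in $[0,1]$ satisfies*
$$\mathrm{cut}(\xi)\le\mathrm{cut}(w)+\tau d,\qquad\langle|\xi-\bar{\mathbf m}|\rangle_V\le4\tau,\qquad\text{where }\bar{\mathbf m}=\frac1T\sum_{k=1}^T\mathbf m_k.$$
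*The same holds with the color index shifted by any fixed number of rounds.*

*Proof.* Call a node *heavy* if $S>1/\tau$. Heavy nodes have mass at most $\tau$. On feature $i$, set $\xi=0$ at heavy nodes and $\xi=(\bar{\mathbf m}-3\tau)_+$ otherwise. On the other features, set $\xi=1$ at heavy nodes and $\xi=\bar{\mathbf m}$ otherwise. This gives the second bound, and edges with a heavy endpoint contribute nothing to the cut.

Among the other edges, Lemma 2 shows that those biased in at least $t=\lceil\tau T\rceil$ rounds have mass at most $3^T(2/(\tau^3t))^t(B+2)d$. This is at most $\tau d$ for a suitable $T=O_\tau(\log B/\log\log B)$.

Each remaining edge with features $(i,j)$ satisfies
$$(\xi_u-\xi_v)_+\le\frac1T\sum_{k=1}^T\big(\rho_k(u,v)-\rho_k(v,u)\big)_+.$$
By Jensen's inequality, the right side integrates to at most $\mathrm{cut}(w)$. Neither this argument nor Lemma 2 changes if we start from a later color. ∎

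From now on, implicit constants depend only on $q,p,h$. Given a node's label and feature, its number of clean neighbors of any specified types is binomial, with mean absolute deviation $O(\sqrt d)$ from its limiting mean. We take $d_0=\tau^{-2}$. In a sum over nodes with arbitrary weights in $[-1,1]$, we may then replace these counts by their limiting means, at expected cost $O(\tau)dn$.

**Step 1: finding the nodes whose feature is correct.** Fix $i\ne j$, and let $E_{ij}$ be the set of attacked edges between features $i$ and $j$. For values $\zeta_v\in[0,1]$ on the nodes with these features, define
$$\Phi(\zeta)=\lambda\sum_v\zeta_v+\sum_{uv\in E_{ij}}(1-\zeta_u-\zeta_v)_+.$$
Here $\lambda$ is the midpoint of
$$d_-=rd_{\rm in}+(1-r)d_{\rm out}\qquad\text{and}\qquad d_+=sd_{\rm in}.$$
Since (8) fails, $d_+-d_-=\Omega(d)$.

Let $\zeta^*$ minimize $\Phi$. Apply Lemma 3 with marks $1-\zeta^*$ on feature $i$, $\zeta^*$ on feature $j$, and $0$ elsewhere. Set $\zeta=1-\xi$ on feature $i$ and $\zeta=\xi$ on feature $j$. Since $\bar{\mathbf m}$ and $w$ have the same mean on each feature class,
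$$\mathbb E\,\Phi(\zeta)\le\mathbb E\min\Phi+O(\tau)dn.\tag{9}$$

Let $\mathcal C=\{v:x_v=y_v\in\{i,j\}\}$ and $\mathcal W=\{v:\{x_v,y_v\}=\{i,j\}\}$. Let $\zeta'$ equal $0$ on $\mathcal C$, $1$ on $\mathcal W$, and $\zeta$ elsewhere. We compare the costs of the edges in $E_{ij}$.

- An edge touching $\mathcal W$ costs nothing under $\zeta'$. If it joins $\mathcal W$ to $\mathcal C$, it is homophilous and costs at least $1-\zeta_u-\zeta_v$ under $\zeta$.
- An edge touching $\mathcal C$ but not $\mathcal W$ is heterophilous. Passing to $\zeta'$ raises its cost by at most the sum of $\zeta$ over its endpoints in $\mathcal C$.
- All other edges keep their cost.

Apart from at most $\eta|\mathcal E|$ exceptions, clean homophilous edges survive and attacked heterophilous edges are clean. In the clean graph between features $i$ and $j$, a node of $\mathcal C$ has limiting mean degree $d_-$. A node of $\mathcal W$ has limiting mean $d_+$ neighbors in $\mathcal C$. Therefore
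$$\mathbb E[\Phi(\zeta)-\Phi(\zeta')]\ge(\lambda-d_-)\,\mathbb E\sum_{\mathcal C}\zeta_v+(d_+-\lambda)\,\mathbb E\sum_{\mathcal W}(1-\zeta_v)-O(\tau)dn.$$
By (9), both expected sums are $O(\tau)n$.

Write $\zeta^{ij}$ for this function, and set $\chi_v=1-\max_{j\ne x_v}\zeta_v^{x_vj}$. Then $\chi$ is a function of $c_{T+1}$, and
$$\big\langle|\chi-\mathbb 1[x=y]|\big\rangle_V=O(\tau).$$

**Step 2: labeling all nodes.** Fix $i\ne j$. Apply Lemma 3 with $w=\mathbb 1[y=i]$, starting from the color $c_{T+1}$.

Each $\mathbf m_k$ now conditions on $\chi$, so on feature $i$ its mean squared error is $O(\tau)$. For the conditional expectation of an indicator, the mean absolute error is twice the mean squared error. Hence
$$\langle|\xi-w|\,\mathbb 1[x=i]\rangle_V=O(\tau).\tag{10}$$

Let $E_0$ be the set of clean edges $(u,v)$ with $x_u=y_u=i$ and $x_v=j$. Every edge counted in $\mathrm{cut}(w)$ is heterophilous. All but $\eta|\mathcal E|$ of them are therefore surviving edges of $E_0$. Dropping all other edges from $\mathrm{cut}(\xi)$ gives
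$$\mathbb E\sum_{(u,v)\in E_0\text{ surviving}}\big(\xi_u-\xi_v-\mathbb 1[y_v\ne i]\big)\le O(\tau)dn.$$
A deleted heterophilous edge has a nonpositive summand, and at most $\eta|\mathcal E|$ homophilous edges are deleted. So the bound extends to all of $E_0$. The summand equals $(w_v-\xi_v)-(1-\xi_u)$, and (10) bounds the total of the terms $1-\xi_u$. This gives
$$\mathbb E\sum_{E_0}(w_v-\xi_v)\le O(\tau)dn.$$

Put
$$X_1=\langle(1-\xi)\,\mathbb 1[x=j,\ y=i]\rangle_V,\qquad X_0=\langle\xi\,\mathbb 1[x=j,\ y\ne i]\rangle_V.$$
Replacing degrees by their means yields $sd_{\rm in}X_1-sd_{\rm out}X_0\le O(\tau)d$. Also $|X_1-X_0|\le4\tau$, because $\bar{\mathbf m}$ and $w$ have the same mean on feature $j$.

The failure of (8), together with $p<1-r$, gives $d_{\rm in}-d_{\rm out}=\Omega(d)$. Hence $X_0,X_1=O(\tau)$.

**Conclusion.** Every label indicator is now estimated, on every feature class, by a function of $c_{2T+2}$ with mean absolute error $O(\tau)$. The posterior given $c_{2T+2}$ therefore has loss $O(\tau)$. Choose $\tau$ to make this at most $\varepsilon$, and apply the minimax reduction of §A.3. Each misclassified node has squared error at least $1/2$, which gives the accuracy bound. ∎
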